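\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}

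\title{Lossy compression of a low-rank random tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine the compression--distortion trade-off of a random tensor of order $N$ and side length $n$ that has a canonical polyadic decomposition with independent factors. For fixed rank and finite alphabets we obtain a single-letter formula, with an exponential strong converse, for every bounded distortion measure. For squared error and centered factors the formula holds at every rank $o(n^{N-1})$, and this range cannot be enlarged.
\end{abstract}

\section{Introduction}
A tensor of order $N$ and side length $n$ has $n^N$ entries, but a canonical polyadic decomposition with $R$ components determines it by $NnR$ numbers \cite{kolda}. Counting parameters does not tell us how much storage such a tensor needs. Vu \cite{vu} made the question precise by drawing the entries of the factor matrices independently from finite alphabets, and proved that for fixed $R$ almost-lossless storage costs, to first order, the total entropy of the factors. In applications, however, tensors are stored approximately. The trade-off between compression and distortion is named as the goal in \cite[Section 2]{vu} and is left open there.

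In this paper we find this trade-off. It is given by an optimization over $N$ independent channels, each acting on one row of one factor matrix. Thus an encoder that sees the whole tensor, and may use reconstructions of any rank, does no better than $N$ encoders that see one factor each. For fixed rank we prove this for every bounded distortion measure (Theorem \ref{thm_fixed}). The theorem of \cite{vu} is the zero-distortion endpoint. For squared error and centered factors with bounded fourth moments we prove it for all $R=o(n^{N-1})$, that is, up to the order of the generic rank (Theorem \ref{thm_main}). For Gaussian and for binary factors the optimization reduces to a scalar rate allocation (Proposition \ref{prop_scalar}).

The range of ranks is sharp. For Gaussian factors a joint encoder is strictly better as soon as $R\geq\alpha n^{N-1}$ for some $\alpha>0$ (Theorem \ref{thm_sharp}), and for $R\gg n^{N-1}$ the tensor is as hard to compress as white noise (Theorem \ref{thm_white}). For factors with nonzero means we obtain one formula on each range $n^{k-2}\ll R\ll n^{k-1}$, $2\leq k\leq N$. We do not determine the trade-off inside the transition windows, which are $R\asymp n^{N-1}$ for centered factors and $R\asymp n,\dots,n^{N-1}$ otherwise.

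The closest earlier results concern matrices. Ordentlich and Polyanskiy \cite{op} found the optimal squared error for a product of two Gaussian matrices that are encoded \emph{separately}, and gave bounds for other distributions. Our Gaussian formula for $N=2$ and $R\to\infty$ is theirs, but their converse does not cover an encoder that sees the product. For such an encoder, lower bounds of the right order were proved for random projection and Wishart matrices in \cite{lwb,mao}. We know of no earlier exact result for $N\geq3$ or for non-Gaussian factors.

The converse in \cite{vu} rests on uniqueness of the decomposition, which gives no information once errors are allowed. We instead reveal a few random rows, so that the remaining rows become nearly independent. This device is known as pinning or correlation rounding \cite{montanari,raghavendra}, and was used for mean-field approximations in \cite{jain}. It makes rows independent only when $R=o(n)$. For larger ranks we compare two independent samples from the posterior law of the factors. Their inner product turns out to depend only on $O(R)$ large correlations between columns, and these can be read from a few rows.

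Section \ref{sec_2} contains the model and the definitions. We treat fixed rank in Section \ref{sec_3}. In Section \ref{sec_4} we introduce the formula for squared error and evaluate it in two examples. We prove it for growing rank in Section \ref{sec_5}, and study the largest ranks in Section \ref{sec_6}.

\section{Preliminaries}\label{sec_2}
The order $N\geq2$ is fixed and $n\to\infty$. The factor matrices $\bX_1,\dots,\bX_N\in\mathbb{R}^{n\times R}$ have independent entries, and the entries in column $r$ of $\bX_i$ have law $P_{i,r}$. The rows $\bx_{i,1},\dots,\bx_{i,n}$ of $\bX_i$ are therefore iid with law $P_i=\prod_rP_{i,r}$. We write $\bX=(\bX_1,\dots,\bX_N)$. The tensor $\bT$ has entries
\[
T_{j_1,\dots,j_N}=\langle\bx_{1,j_1},\dots,\bx_{N,j_N}\rangle,\qquad\text{where}\quad\langle\bx_1,\dots,\bx_N\rangle=\sum_{r=1}^R\prod_{i=1}^Nx_{i,r}.
\]
We call $R$ the rank, although it is only an upper bound on the rank of $\bT$. Logarithms are natural and $\KL$ denotes relative entropy. The Euclidean norm of a vector or tensor is $\|\cdot\|$. The operator, Frobenius, nuclear and entrywise maximum norms of a matrix carry the subscripts $\op$, $F$, $*$ and $\max$.

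\begin{definition}
A \emph{scheme} consists of a compression mapping, which sends $\bT$ to an index $M$ in a finite set $\cM$, and a reconstruction mapping, which sends $M$ to an arbitrary array $\hat\bT$ of the same size as $\bT$. In a \emph{separate scheme} the index is $M=(M_1,\dots,M_N)\in\cM_1\times\dots\times\cM_N$, where $M_i$ is a function of $\bX_i$ alone.
\end{definition}

Once the reconstructions are fixed, the best index is that of a reconstruction closest to $\bT$. Hence an encoder gains nothing from seeing the factors or from randomization, and we may allow both when constructing schemes. In particular, any separate scheme can be turned into a scheme that is at least as good.

\begin{definition}
A \emph{description} is a family of $N$ independent pairs $(\bx_i,U_i)$ with $\bx_i\sim P_i$. Its \emph{cost} is $\sum_iI(\bx_i;U_i)$.
\end{definition}

To \emph{erase} a description with probability $\epsilon$ is to replace each $U_i$, independently and with probability $\epsilon$, by a new symbol. This multiplies the cost by $1-\epsilon$. Descriptions are turned into schemes by the following standard form of rejection sampling, compare \cite{harsha}.

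\begin{lemma}\label{lem_sim}
Let $(X,U)$ have information density $\imath=\log\frac{dP_{XU}}{d(P_X\times P_U)}$, let $b\geq0$, and let $L$ codewords be drawn independently from $P_U$. There is a randomized encoder that, given $X$, either fails or selects a codeword $\tilde U$, such that
\[
\Pr\{\text{no failure},\ (X,\tilde U)\in\cdot\,\}\leq P_{XU}(\cdot),\qquad\Pr\{\text{failure}\}\leq\Pr\{\imath(X,U)>b\}+\exp(-Le^{-b}).
\]
\end{lemma}
\begin{proof}
Given $X=x$, accept each codeword $u$ with probability $e^{\imath(x,u)-b}1\{\imath(x,u)\leq b\}$, and take the first accepted one. Each trial succeeds with some probability $a\leq e^{-b}$. The result has the sub-probability law $w\,1\{\imath\leq b\}P_{U|X=x}$, where
\[
w=e^{-b}\sum_{l=0}^{L-1}(1-a)^l\geq1-(1-e^{-b})^L.
\]
Keep the result with probability $\min\{1,1/w\}$, and fail in all other cases.
\end{proof}

To \emph{simulate} a description, we apply Lemma \ref{lem_sim} independently in each mode, with $X=\bX_i$ and with $U$ obtained by passing the $n$ rows independently through $P_{U_i|\bx_i}$. The index $M_i$ takes $L+1$ values. Fixing a good realization of all the auxiliary randomness gives a separate scheme.

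\section{Fixed-rank compression}\label{sec_3}
In this section $R$ and the laws $P_{i,r}$ are fixed and the alphabets are finite, as in \cite{vu}. Let $\mathcal{Y}$ be any set and let $d\colon\mathbb{R}\times\mathcal{Y}\to[0,1]$ be any distortion measure. We write $d(\bT,\hat\bT)$ for the average of $d$ over the $n^N$ entries. Define
\[
D^\star(C)=\inf\E\,d\big(\langle\bx_1,\dots,\bx_N\rangle,\,g(U_1,\dots,U_N)\big),
\]
where the infimum is over descriptions of cost at most $C$ with finitely valued $U_i$, and over functions $g$ with values in $\mathcal{Y}$. Erasing shows that $D^\star((1-\epsilon)C)\leq D^\star(C)+N\epsilon$. Hence $D^\star$ is continuous on $(0,\infty)$.

\begin{theorem}\label{thm_fixed}
Let $C>0$.
\begin{enumerate}
\item[(a)] If $D>D^\star(C)$, there are separate schemes with $\log|\cM|\leq nC$ and $\Pr\{d(\bT,\hat\bT)\leq D\}\to1$.
\item[(b)] If $D<D^\star(C)$, there is $\gamma>0$ such that, for all large $n$, every scheme with $\log|\cM|\leq nC$ satisfies $\Pr\{d(\bT,\hat\bT)\leq D\}\leq e^{-\gamma n}$.
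\end{enumerate}
\end{theorem}
\begin{proof}
For (a), continuity gives a description of cost below $C$ and a function $g$ with expected distortion below $D$. Put $I_i=I(\bx_i;U_i)$. Simulate the description with $b=n(I_i+\gamma)$ and $L=\lceil e^{n(I_i+2\gamma)}\rceil$ for a small $\gamma>0$, and reconstruct each entry by $g$. Failure has vanishing probability by the law of large numbers. Under the simulated law, the distortions of two entries with no common index are independent, so their average has variance at most $N/n$. This proves (a).

We turn to the converse. Choose $\delta>0$ with $D+N\delta<D^\star(C)$. Let $\mathcal{G}$ be the event that, for every $i$, the empirical law of the rows of $\bX_i$ is within $\delta$ of $P_i$ in total variation. There is $\gamma_0>0$ with $\Pr\{\mathcal{G}^c\}\leq e^{-\gamma_0n}$ for large $n$. Choose $\gamma\in(0,\gamma_0)$ such that
\begin{equation}\label{eq_choice}
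D^\star(C+3\gamma)>D+N\delta.
\end{equation}
Suppose that (b) fails for some large $n$. Then there is a single reconstruction $\mathbf{Y}$ for which the event $\cE=\mathcal{G}\cap\{d(\bT,\mathbf{Y})\leq D\}$ has probability at least $e^{-n(C+2\gamma)}$.

From now on $\bX$ is conditioned on $\cE$, while $\Pr$ still denotes the original law. Let $J,J^1,J^2,\dots$ be uniform on $[1:n]^N$, independent of each other and of $\bX$. Put $W_i=\bx_{i,J_i}$. Let $\Pi_t$ consist of $J^1,\dots,J^t$ and the $Nt$ rows that they index, and put $h_i(t)=H(W_i|J_i,\Pi_t)$. By the chain rule,
\begin{align*}
\tau_t&:=\sum_iH(W_i|J,\Pi_t)-H(W_1,\dots,W_N|J,\Pi_t)\\
&=\sum_i\big[h_i(t)-H(W_i|J,W_1,\dots,W_{i-1},\Pi_t)\big]\leq\sum_i\big[h_i(t)-h_i(t+1)\big].
\end{align*}
The inequality holds because, jointly with $(\bX,J_i,\Pi_t)$, the data $(J_l,W_l)_{l<i}$ have the same law as a part of the data added in passing from $\Pi_t$ to $\Pi_{t+1}$. Put $B=\sum_i\log|\mathrm{supp}\,P_i|$. The bounds telescope, so $\tau_t\leq B/\sqrt n$ for some $t<\sqrt n$.

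Conditioning on $\Pi_t=\pi$ restricts $\bX$ to an event $\cE_\pi\subset\cE$. The nonnegative quantity $\log(\Pr\{\cE\}/\Pr\{\cE_\pi\})$ has mean at most $tB$, since its mean is the entropy of the revealed rows given their indices. Also, $\tau_t$ is the mean of the nonnegative quantity
\[
\tau(\pi)=\E_J\,\KL\Big(P_{W_1\cdots W_N|J,\pi}\,\Big\|\,\prod_iP_{W_i|J_i,\pi}\Big).
\]
By Markov's inequality we can fix $\pi$ with $\tau(\pi)\leq3B/\sqrt n$ and
\[
-\log\Pr\{\cE_\pi\}\leq n(C+2\gamma)+3B\sqrt n\leq n(C+3\gamma).
\]

Let $\nu_{i,j}$ be the law of $\bx_{i,j}$ given $\cE_\pi$. Independently for each $i$, draw $U_i$ uniformly from $[1:n]$ and then draw $\by_i$ from $\nu_{i,U_i}$. Relative entropy with respect to a product law is superadditive, so
\[
\sum_iI(\by_i;U_i)\leq\frac1n\sum_{i,j}\KL(\nu_{i,j}\|P_i)\leq-\frac1n\log\Pr\{\cE_\pi\}\leq C+3\gamma.
\]
Put $g(j_1,\dots,j_N)=Y_{j_1,\dots,j_N}$. We have $d(\bT,\mathbf{Y})\leq D$ on $\cE_\pi$, so Pinsker's inequality gives
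\[
\E\,d\big(\langle\by_1,\dots,\by_N\rangle,g(U_1,\dots,U_N)\big)\leq D+\sqrt{\tau(\pi)/2}.
\]
Finally, the law of $\by_i$ is within $\delta$ of $P_i$ because $\cE_\pi\subset\mathcal{G}$. Pass $\by_i$ through a channel whose output $\bx_i$ has law $P_i$ and differs from $\by_i$ with probability at most $\delta$. By data processing, the pairs $(\bx_i,U_i)$ form a description of cost at most $C+3\gamma$. Its distortion is at most $D+N\delta+o(1)$, which contradicts \eqref{eq_choice}.
\end{proof}

\begin{remark}
Let $d$ be the Hamming distortion, and suppose as in \cite{vu} that every atom of every $P_{i,r}$ has mass at most $p<1$. Take a description with distortion $\epsilon$, and let $\bx_i'$ be a fresh sample of $\bx_i$ given $U_i$. Replacing $\bx_i$ by $\bx_i'$ changes $\langle\bx_1,\dots,\bx_N\rangle$ with probability at most $2\epsilon$. Given $\bx_i\neq\bx_i'$, it does so with probability at least $(1-p)^{N-1}$. Fano's inequality then gives $H(\bx_i|U_i)\to0$ as $\epsilon\to0$. Hence $D^\star(C)=0$ exactly when $C\geq\sum_{i,r}H(P_{i,r})$. This is the threshold of \cite{vu}. Below it, a positive fraction of the entries is wrong except with exponentially small probability.
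\end{remark}

\begin{remark}
Unlike a classical distortion--rate function, $D^\star$ need not be convex. Take $R=1$, uniform signs and Hamming distortion. The best guess of $x_1\cdots x_N$ errs with probability $\frac12(1-\prod_i\beta_i)$, where $\beta_i=\E|\E[x_i|U_i]|$. The least cost of a bias $\beta_i$ is $\log2-h(\frac{1-\beta_i}2)$, where $h$ is the binary entropy. Equal biases are optimal, so
\[
D^\star(C)=\frac{1-\beta^N}2\quad\text{at}\quad C=N\Big(\log2-h\Big(\frac{1-\beta}2\Big)\Big).
\]
As $C\to0$ we have $1-2D^\star(C)\sim(2C/N)^{N/2}$, which rules out convexity for $N\geq3$.
\end{remark}

\section{Examples of compression under squared error}\label{sec_4}
In the rest of the paper the rank $R$ and the laws $P_{i,r}$ may depend on $n$. The laws need not be discrete. We assume only that their fourth moments are bounded by a constant. For $c>0$ let
\[
D_n(c)=\inf\Big\{\frac{\E\|\bT-\hat\bT\|^2}{Rn^N}\ :\ \log|\cM|\leq cnR\Big\}.
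\]

Write $x_{i,r}=\mu_{i,r}+z_{i,r}$, where $\mu_{i,r}$ is the mean of $P_{i,r}$. Expanding the products gives
\begin{equation}\label{eq_expand}
\langle\bx_1,\dots,\bx_N\rangle=\sum_{S\subset[1:N]}t^S,\qquad t^S=\sum_rw_{S,r}\prod_{i\in S}z_{i,r},\qquad w_{S,r}=\prod_{i\notin S}\mu_{i,r}.
\end{equation}
Correspondingly $\bT=\sum_S\bT^S$. For $k\in[2:N]$ put $t^{\geq k}=\sum_{|S|\geq k}t^S$, and define
\[
\Delta_k(c)=\frac1R\inf\E\,\mathrm{Var}(t^{\geq k}\,|\,U_1,\dots,U_N),
\]
where the infimum is over descriptions of cost at most $cR$. If the factors are centered, then $t^{\geq k}=\langle\bx_1,\dots,\bx_N\rangle$ for every $k$. In that case $\Delta_2=\dots=\Delta_N$ is the formula of Section \ref{sec_3} for squared error, normalized by $R$.

For a tuple $\bQ=(\bQ_1,\dots,\bQ_N)$ of $R\times R$ matrices let
\[
F_S(\bQ)=\sum_{r,s}w_{S,r}w_{S,s}\prod_{i\in S}Q_{i,rs},\qquad F(\bQ)=\sum_{|S|\geq k}F_S(\bQ).
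\]
In a description the vectors $\E[\bz_i|U_i]$ are centered and independent. If $\bQ_i$ denotes the covariance of $\E[\bz_i|U_i]$, it follows that
\begin{equation}\label{eq_mmse}
\E\,\mathrm{Var}(t^{\geq k}\,|\,U_1,\dots,U_N)=V-F(\bQ),\qquad V=\E(t^{\geq k})^2=O(R).
\end{equation}
Erasing multiplies each $\bQ_i$ by $1-\epsilon$. Hence, uniformly in $n$,
\begin{equation}\label{eq_cont}
0\leq\Delta_k(c)-\Delta_k(c')\leq O(1)\,\frac{c'-c}{c}\qquad\text{for }c'\geq c>0.
\end{equation}

A separate scheme gives the description $(\bx_{i,J_i},(M_i,J_i))$, where the $J_i$ are independent uniform row indices. Its cost is at most $\frac1n\log|\cM|$. So for every $n$ and $R$, a separate scheme with $\log|\cM|\leq cnR$ has normalized squared error at least $\Delta_2(c)$. The difficulty lies in bounding the other schemes.

The definition of $\Delta_k$ allows channels that mix the $R$ components. The next result gives a condition under which mixing is useless. For a random variable $\xi_i$ with mean $\mu_i$ and variance $\sigma_i^2>0$, let
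\[
\rho_i(\delta)=\inf\{I(\xi_i;U):\E\,\mathrm{Var}(\xi_i|U)\leq\delta\sigma_i^2\},\qquad0<\delta\leq1,
\]
be its scalar rate--distortion function.

\begin{proposition}\label{prop_scalar}
Let $P_{i,r}$ be the law of $\lambda_{i,r}\xi_i$, where $\lambda_{i,r}>0$. Suppose that $s\mapsto\rho_i(e^{-s})$ is concave on $[0,\infty)$ for every $i$. Put $\lambda_r=\prod_i\lambda_{i,r}$ and $v_S=\prod_{i\in S}\sigma_i^2\prod_{i\notin S}\mu_i^2$. Then
\[
\Delta_k(c)=\frac1R\inf\sum_r\lambda_r^2\sum_{|S|\geq k}v_S\Big(1-\prod_{i\in S}q_{i,r}\Big),
\]
where the infimum is over numbers $q_{i,r}\in[0,1)$ with $\sum_{i,r}\rho_i(1-q_{i,r})\leq cR$.
\end{proposition}
\begin{proof}
Independent, nearly optimal scalar channels for the $NR$ coordinates, together with \eqref{eq_cont}, give the upper bound on $\Delta_k$.

For the lower bound assume $\lambda_1\geq\dots\geq\lambda_R$ and take any description. Let $\by_i$ be $\bx_i$ with its coordinates standardized, so that $t^S=\pm\sqrt{v_S}\sum_r\lambda_r\prod_{i\in S}y_{i,r}$. In this proof $\bQ_i$ is the covariance of $\E[\by_i|U_i]$, with eigenvalues $q_{i,1}\geq\dots\geq q_{i,R}$. After erasing with an arbitrarily small probability we have $q_{i,1}<1$.

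We first bound the cost. The error $\mathbf{e}=\by_i-\E[\by_i|U_i]$ has covariance $\bI-\bQ_i=\mathbf{L}\mathbf{L}^T$, with $\mathbf{L}$ lower triangular. The residual variance of $e_r$ after linear regression on $e_1,\dots,e_{r-1}$ is $L_{rr}^2$. These regressors are functions of $U_i,y_{i,1},\dots,y_{i,r-1}$. Since the coordinates of $\by_i$ are independent,
\[
I(\by_i;U_i)=\sum_rI(y_{i,r};U_i,y_{i,1},\dots,y_{i,r-1})\geq\sum_r\rho_i(L_{rr}^2).
\]
By Weyl's inequalities \cite{weyl}, the logarithms of the moduli of the eigenvalues of an invertible matrix are majorized by the logarithms of its singular values. Applied to $\mathbf{L}$, this says that $(\log L_{rr}^2)_r$ is majorized by $(\log(1-q_{i,r}))_r$. The concavity assumption now gives $I(\by_i;U_i)\geq\sum_r\rho_i(1-q_{i,r})$.

Next we bound the explained variance. Let $\boldsymbol{\Lambda}$ be the diagonal tensor of order $|S|$ with diagonal $(\lambda_r)$. Then
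\[
\E\big(\E[t^S|U_1,\dots,U_N]\big)^2=v_S\Big\langle\boldsymbol{\Lambda},\Big(\bigotimes_{i\in S}\bQ_i\Big)\boldsymbol{\Lambda}\Big\rangle.
\]
Write $\bQ_i=\int_0^1\bG_i(u)\,du$, where $\bG_i(u)$ projects onto the eigenvectors with eigenvalue above $u$. A tensor product of projections only increases when all but one of them are replaced by the identity. As $|S|\geq2$, this gives
\[
\Big\langle\boldsymbol{\Lambda},\Big(\bigotimes_{i\in S}\bG_i(u_i)\Big)\boldsymbol{\Lambda}\Big\rangle\leq\min_{i\in S}\sum_r\lambda_r^2\,\bG_i(u_i)_{rr}\leq\sum_r\lambda_r^2\prod_{i\in S}1\{q_{i,r}>u_i\}.
\]
The last step uses that the diagonal entries of a projection lie in $[0,1]$ and sum to its rank. Integrating over the $u_i$ bounds the explained variance by $v_S\sum_r\lambda_r^2\prod_{i\in S}q_{i,r}$, as required.
\end{proof}

\textit{Example 1}: Let the $\xi_i$ be standard Gaussian. Then $\rho_i(e^{-s})=s/2$, so Proposition \ref{prop_scalar} applies. The function $b\mapsto\log(1-e^{-2b})$ is concave, so each component divides its budget equally among the modes. Hence
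\[
\Delta_N(c)=\frac1R\min\Big\{\sum_r\lambda_r^2\Big[1-\big(1-e^{-2c_r/N}\big)^N\Big]\ :\ c_r\geq0,\ \sum_rc_r\leq cR\Big\}.
\]
The bracket is first concave and then convex in $c_r$. If all $\lambda_r=1$ and $R\to\infty$, then $\Delta_N$ tends to its lower convex envelope,
\begin{equation}\label{eq_gauss}
\Delta^{\mathrm{G}}(c)=\begin{cases}1-q_*^N\,c/c_*,&c\leq c_*,\\1-(1-e^{-2c/N})^N,&c\geq c_*.\end{cases}
\end{equation}
Here $q_*\in(0,1)$ solves $q=-N(1-q)\log(1-q)$, and $c_*=-\frac N2\log(1-q_*)$. Below $c_*$ it is optimal to discard some components entirely, although all have the same strength. For $N=2$ this is the function found in \cite{op} for separate encoders.

\medskip
\textit{Example 2}: Let $\xi_i$ take two values, with probabilities $p$ and $1-p$. Affine maps do not change $\rho_i$, so we may compute it for the values $0$ and $1$. If the posterior probability of $1$ is $a$, then the posterior variance is $v=a(1-a)$ and the posterior entropy is
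\[
h(a)=\varphi(v):=\log2-\sum_{l\geq1}\frac{(1-4v)^l}{2l(2l-1)}.
\]
The function $\varphi$ is concave and increasing. Jensen's inequality gives $\rho_i(\delta)\geq h(p)-\varphi(\delta p(1-p))$, and a channel whose two posteriors are $a$ and $1-a$ attains equality. With $v=p(1-p)e^{-s}$ we get
\[
\frac{d}{ds}\rho_i(e^{-s})=v\varphi'(v)=\frac12-\sum_{l\geq1}\frac{(1-4v)^l}{4l^2-1},
\]
which decreases in $s$. So Proposition \ref{prop_scalar} applies to every binary alphabet.

If all entries are uniform on $\{0,1\}$, then $v_S=4^{-N}$ and $\rho_i(1-q)\geq q/2$. Therefore
\[
\Delta_k(c)=4^{-N}\sum_{l\geq k}\binom Nl-O(c)
\]
uniformly in $R$. For small $c$ the values $\Delta_2(c),\dots,\Delta_N(c)$ are thus all different.

\section{Compression of a tensor of growing rank}\label{sec_5}
Throughout this section $c>0$ and $k\in[2:N]$ are fixed, and $R=o(n^{k-1})$. Let $\bZ_i=\bX_i-\E\bX_i$. In the two lemmas we assume that, for a constant $A$,
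\begin{equation}\label{eq_bounded}
|\mu_{i,r}|\leq1,\qquad|z_{i,r}|\leq1,\qquad\text{each $P_{i,r}$ has at most $A$ atoms.}
\end{equation}
This assumption is removed in the proof of Theorem \ref{thm_main}.

The first lemma shows that the inner product of $\bT^S$ with a rank-one tensor comes from boundedly many components. Separating large from small correlations is familiar from the analysis of overcomplete tensors \cite{gema}. Here we need the small ones to cancel up to the largest possible rank. Call $(\mathbf{b}_i)_{i\in S}$ a \emph{candidate} if, for some $s$, each $\mathbf{b}_i$ is a possible value of column $s$ of $\bZ_i$. There are at most $RA^{Nn}$ candidates.

\begin{lemma}\label{lem_overlap}
Let $|S|\geq\max\{k,3\}$ and $\epsilon\in(0,1)$. There is $\eta\in(0,\epsilon]$ such that the following holds with probability $1-e^{-\Omega(n)}$. For every candidate, if $q_{i,r}=(\bZ_i^T\mathbf{b}_i)_r/n$ and $\mathcal{L}=\{r:\max_{i\in S}|q_{i,r}|>\eta\}$, then
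\[
|\mathcal{L}|\leq\frac{2N}{\eta^2}\qquad\text{and}\qquad\Big|\sum_{r\notin\mathcal{L}}w_{S,r}\prod_{i\in S}q_{i,r}\Big|\leq\epsilon.
\]
\end{lemma}
\begin{proof}
We may assume that $S=[1:p]$. Put $\kappa=(N\log A+1)/\epsilon$ and $\eta=\min\{\epsilon,1/(4\kappa)\}$.

Let $l=\lfloor2/\eta^2\rfloor+1$. By Hoeffding's inequality and a union bound, with probability $1-e^{-\Omega(n)}$ any two distinct columns of any $\bZ_i$ have inner product at most $n/l$ in absolute value. The Gram matrix of any $l$ columns then has operator norm at most $2n$. Since $\|\mathbf{b}_i\|^2\leq n$, any $l$ of the numbers $q_{i,r}^2$, with $i$ fixed, sum to at most $2$. So fewer than $l$ of them exceed $\eta^2$, which proves the first claim.

For the second claim fix a candidate. The variables $q_{i,r}$ are independent and centered, and $\E e^{uq_{i,r}}\leq e^{u^2/(2n)}$ for all real $u$. Consequently
\[
\Pr\{|q_{i,r}|>\eta\}\leq2e^{-n\eta^2/2},\qquad\E q_{i,r}^4=O(n^{-2}),\qquad\E e^{nq_{i,r}^2/4}\leq\sqrt2.
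\]
The sum in question is $\sum_rY_r$, where
\[
Y_r=w_{S,r}\prod_{i\leq p}q_{i,r}1\{|q_{i,r}|\leq\eta\}.
\]
We have $|\E Y_r|\leq2e^{-n\eta^2/2}$ and $\E Y_r^4=O(n^{-2p})$. Put $\theta=\kappa n$. Because $p\geq3$,
\[
2\theta|Y_r|\leq2\kappa\eta n|q_{1,r}q_{2,r}|\leq\frac n4(q_{1,r}^2+q_{2,r}^2),
\]
so $\E e^{2\theta|Y_r|}\leq2$. The inequality $e^u\leq1+u+u^2e^{|u|}$ and the Cauchy--Schwarz inequality give
\[
\log\E\exp\Big(\pm\theta\sum_rY_r\Big)\leq R\Big(2\theta e^{-n\eta^2/2}+O(\theta^2n^{-p})\Big)=o(n),
\]
since $R=o(n^{p-1})$. Hence $\Pr\{|\sum_rY_r|>\epsilon\}\leq e^{-\kappa\epsilon n+o(n)}$. A union bound over the candidates finishes the proof.
\end{proof}

Now take a scheme with $\log|\cM|\leq cnR$. Let $\bX'$ be a conditionally independent copy of $\bX$ given $M$. Primes will denote objects built from $\bX'$. Define the \emph{overlap matrices}
\[
\bO_i=\frac1n\bZ_i^T\bZ_i',\qquad i\in[1:N].
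\]
Put $\ell=\lceil\sqrt{nR}\,\rceil$ if $k=2$ and $\ell=\lceil\sqrt n\,\rceil$ otherwise, so that $\ell=o(n)$. Draw $\ell$ independent uniform row indices. Let $\Pi$ consist of these indices and the corresponding rows of all $\bX_i$ and $\bX_i'$, and let $\bar\bO_i=\E[\bO_i|\Pi]$.

Given $(\bX,\bX')$, the overlap computed from the sampled rows is an average of $\ell$ independent matrices with mean $\bO_i$ and entries in $[-1,1]$. It is also a function of $\Pi$. Hoeffding's inequality with a union bound, and a variance computation, therefore give
\begin{equation}\label{eq_sample}
\E\|\bO_i-\bar\bO_i\|_{\max}=O\big(\sqrt{\log(2R)/\ell}\,\big)=o(1),\qquad\E\|\bO_i-\bar\bO_i\|_F^2\leq R^2/\ell.
\end{equation}
The next lemma links $\bar\bO_i$ to descriptions.

\begin{lemma}\label{lem_desc}
There are matrices $\bK_1,\dots,\bK_N$, which are functions of $\Pi$, such that
\[
\|\bK_i\|_{\op}\leq1,\qquad\E\|\bar\bO_i-\bK_i\|_*=o(R),\qquad\E F(\bK)\leq V-R\Delta_k(c)+o(R).
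\]
The error terms do not depend on the scheme.
\end{lemma}
\begin{proof}
The sampled indices are independent of $\bX$, so $I(\bX;\Pi)\leq2N\ell R\log A=o(nR)$. Let $J$ be a further independent uniform row index. Put $U=(M,J)$, and let $\bz_i$ and $\bz_i'$ be row $J$ of $\bZ_i$ and of $\bZ_i'$. Given $(M,\Pi)$, the tuples $\bX$ and $\bX'$ are still independent. Hence
\[
\bar\bO_i=\E\big[\hat\bz_i\hat\bz_i'^T\,\big|\,\Pi\big],\qquad\text{where}\quad\hat\bz_i=\E[\bz_i|U,\Pi],\quad\hat\bz_i'=\E[\bz_i'|U,\Pi].
\]
Everything we prove about unprimed variables holds for the primed ones by symmetry.

We first bound the information carried by $U$. Put
\[
e(\pi)=\sum_iH(\bz_i|\Pi=\pi)-\frac1nH(\bX|\Pi=\pi).
\]
Concavity and subadditivity of entropy give $e(\pi)\geq0$. Since $\sum_iH(\bz_i)=H(\bX)/n$, we also have $\E e(\Pi)\leq I(\bX;\Pi)/n=o(R)$. For every $\pi$,
\begin{equation}\label{eq_cost}
\sum_iI(\bz_i;U|\Pi=\pi)\leq\sum_iH(\bz_i|\Pi=\pi)-\frac1nH(\bX|M,\Pi=\pi)\leq e(\pi)+cR.
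\end{equation}

Next we correct the law of $\bz_i$ given $\Pi$. Its unconditional law $P_{\bz_i}$ is a product of $R$ laws. As the rows of $\bX_i$ are independent,
\[
\E\,\KL(P_{\bz_i|\Pi}\|P_{\bz_i})=I(\bz_i;\Pi)\leq\frac1n\sum_jI(\bx_{i,j};\Pi)\leq\frac1nI(\bX;\Pi)=o(R).
\]
Marton's inequality \cite{marton} states that any law $P'$ can be coupled with a product law $P$ on $R$ coordinates so that the expected Hamming distance is at most $\sqrt{R\,\KL(P'\|P)}$. We use this coupling to generate from $(\bz_i,\Pi)$, with fresh randomness, a vector $\by_i$ whose law given $\Pi$ is exactly $P_{\bz_i}$. Then $\E\|\bz_i-\by_i\|^2=o(R)$. Define $\by_i'$ in the same way, and put
\[
\hat\by_i=\E[\by_i|U,\Pi],\qquad\hat\by_i'=\E[\by_i'|U,\Pi],\qquad\bQ_i=\E[\hat\by_i\hat\by_i^T|\Pi],\qquad\bK_i=\E[\hat\by_i\hat\by_i'^T|\Pi].
\]

Both $\bQ_i$ and $\bQ_i'$ are dominated by the covariance of $P_{\bz_i}$, hence by $\bI$. The Cauchy--Schwarz inequality gives $\|\bK_i\|_{\op}\leq1$. All the vectors above have norm at most $\sqrt R$, so
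\[
\E\|\bar\bO_i-\bK_i\|_*\leq\sqrt R\,\big(\E\|\bz_i-\by_i\|+\E\|\bz_i'-\by_i'\|\big)=o(R).
\]

Finally fix $\Pi=\pi$. For each mode $i$ take a copy $(\by_i,\by_i',U_i)$ of $(\by_i,\by_i',U)$ under the conditional law, independently over $i$. The pairs $(\by_i+\E\bx_i,U_i)$ form a description. By \eqref{eq_cost} and data processing, its cost is at most $cR+e(\pi)$. So \eqref{eq_mmse} and \eqref{eq_cont} give
\[
F(\bQ)\leq V-R\Delta_k(c)+O(e(\pi)).
\]
Let $f=\sum_{|S|\geq k}\sum_rw_{S,r}\prod_{i\in S}\hat y_{i,r}$ be computed from these copies, and define $f'$ likewise. The modes are independent and centered, so $\E f^2=F(\bQ)$, $\E f'^2=F(\bQ')$ and $\E ff'=F(\bK)$. Hence $F(\bK)\leq\frac12(F(\bQ)+F(\bQ'))$. Averaging over $\pi$ proves the last claim.
\end{proof}

Lemmas \ref{lem_overlap} and \ref{lem_desc} lead to our main result.

\begin{theorem}\label{thm_main}
Assume that the laws $P_{i,r}$ have uniformly bounded fourth moments. Let $c>0$, $k\in[2:N]$ and $R=o(n^{k-1})$. If the factors are centered, or if $R/n^{k-2}\to\infty$, then
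\[
D_n(c)-\Delta_k(c)\to0.
\]
In particular, for centered factors and every $R=o(n^{N-1})$ we have $D_n(c)-\Delta_N(c)\to0$, and separate schemes are asymptotically optimal.
\end{theorem}
\begin{proof}
We first reduce to \eqref{eq_bounded}. Given $\epsilon>0$, the moment bound provides a quantizer $\chi$ with finitely many values such that $\E(x-\chi(x))^2\leq\epsilon^2$ under every $P_{i,r}$. Replace each factor entry $x$ by $\chi(x)-\E\chi(x)+\E x$. The means are unchanged, so the changes in the $R$ components are independent and centered. Thus each entry of $\bT$, and also $t^{\geq k}$, moves by $O(\epsilon\sqrt R)$ in $L^2$. Using the same reconstructions for both tensors shows that $\sqrt{D_n(c)}$ moves by $O(\epsilon)$. A description of the original rows is a description of the quantized rows of no greater cost, and a description of the quantized rows extends to the original rows at the same cost. So $\sqrt{\Delta_k(c)}$ also moves by $O(\epsilon)$. A separate scheme for the quantized factors is separate for the original ones. After rescaling we may therefore assume \eqref{eq_bounded}.

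We now prove achievability. Fix $\epsilon\in(0,\frac12)$. By \eqref{eq_cont} there is a description of cost at most $(1-\epsilon)cR$ that estimates $t^{\geq k}$ with mean squared error $R(\Delta_k(c)+O(\epsilon))$. The information density of $(\bx_i,U_i)$ is at most $-\log P_i(\bx_i)$. So for $u>0$,
\[
\Pr\{\imath>R\log A+u\}\leq e^{-u},\qquad\Pr\{\imath<-u\}\leq e^{-u},
\]
and its variance is $O(R^2)$. Put $I_i=I(\bx_i;U_i)$ and $\gamma=\epsilon c/(3N)$. Simulate the description with $b=n(I_i+\gamma R)$ and $L=\lceil e^{n(I_i+2\gamma R)}\rceil$. By Chebyshev's inequality, failure has probability $O(1/n)$.

The decoder estimates each entry of $\sum_{|S|\geq k}\bT^S$ by its conditional mean under the description, or by $0$ after a failure. These entries have fourth moments $O(R^2)$, so failures contribute $o(1)$ to the normalized error. By Lemma \ref{lem_sim}, the normalized error is at most $\Delta_k(c)+O(\epsilon)+o(1)$. For centered factors this is already a separate scheme for $\bT$.

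Otherwise we must also describe the terms $\bT^S$ with $|S|<k$. The term $\bT^\emptyset$ is deterministic. Each other term is determined by at most $n^{k-1}=o(nR)$ numbers, each with fourth moment $O(R^2)$. Applying $\chi$ to these numbers divided by $\sqrt R$ takes $o(nR)$ nats and adds $O(\epsilon)$ to the normalized error. In both cases $\log|\cM|\leq cnR$ for large $n$. Hence $\limsup(D_n(c)-\Delta_k(c))\leq0$.

In the converse direction, take any scheme with $\log|\cM|\leq cnR$, and put $\mathbf{E}^S=\bT^S-\E[\bT^S|M]$. The best reconstruction is $\E[\bT|M]$, whose error is $\sum_S\mathbf{E}^S$. These terms are nearly orthogonal. Indeed, suppose that $i\in S\setminus S'$. Then $\mathbf{E}^{S'}$ is constant along mode $i$, while averaging $\mathbf{E}^S$ along mode $i$ leaves a tensor of mean squared norm at most $Rn^{N-1}$. So $|\E\langle\mathbf{E}^S,\mathbf{E}^{S'}\rangle|\leq Rn^{N-1/2}$. Moreover,
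\[
\E\|\E[\bT^S|M]\|^2=\E\langle\bT^S,\bT'^S\rangle=n^N\,\E F_S(\bO).
\]
Dropping the terms with $|S|<k$, we obtain
\[
n^{-N}\E\|\bT-\hat\bT\|^2\geq V-\E F(\bO)-o(R).
\]
By Lemma \ref{lem_desc} it remains to show that, for each $S$ with $|S|\geq k$,
\begin{equation}\label{eq_goal}
\E|F_S(\bO)-F_S(\bK)|=o(R).
\end{equation}

Suppose first that $|S|=2$. Then $k=2$ and $R=o(n)$. The standard bound for matrices with independent, centered, bounded entries \cite[Theorem 4.4.5]{vershynin} gives $\|\bZ_i\|_{\op}=O(\sqrt n+\sqrt R+u)$ with probability at least $1-2e^{-u^2}$. So $\E\|\bO_i\|_{\op}^3=O(1)$, and $\bW=\bar\bO_i-\bK_i$ satisfies $\E\|\bW\|_{\op}^3=O(1)$. We have
\[
\|\bW\|_F^2\leq\|\bW\|_{\op}\|\bW\|_*\leq R^{1/2}\|\bW\|_{\op}^{3/2}\|\bW\|_*^{1/2}.
\]
The Cauchy--Schwarz inequality and Lemma \ref{lem_desc} give $\E\|\bW\|_F^2=o(R)$. Since $R^2/\ell=o(R)$, it follows from \eqref{eq_sample} that $\E\|\bO_i-\bK_i\|_F^2=o(R)$. Together with $\|\bK_i\|_F^2\leq R$, this proves \eqref{eq_goal}.

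Suppose now that $|S|\geq3$, say $S=[1:p]$. Fix $\epsilon\in(0,1)$ and take $\eta$ from Lemma \ref{lem_overlap}. Both $\bX$ and $\bX'$ have the original law, so both satisfy the conclusion of that lemma outside an event of probability $e^{-\Omega(n)}$. That event is negligible in \eqref{eq_goal}, because all entries of $\bO_i$ and $\bK_i$ lie in $[-1,1]$. We work on its complement. Define
\[
\mathcal{A}=\Big\{(r,s):\max_{i\in S}|O_{i,rs}|>\eta\Big\},\qquad\mathcal{B}=\mathcal{A}\cup\Big\{(r,s):\max_{i\in S}|K_{i,rs}|>\eta\Big\}.
\]
Apply Lemma \ref{lem_overlap} to $\bX$ with the columns of the $\bZ_i'$ as candidates, and then with the roles reversed. It shows that the pairs outside $\mathcal{A}$ contribute at most $\epsilon R$ in absolute value to $F_S(\bO)$. It also shows that $\mathcal{A}$ has at most $2N/\eta^2$ elements in each row and column. Since $\|\bK_i\|_{\op}\leq1$, the set $\mathcal{B}$ has at most $l=3N/\eta^2$ elements in each row and column.

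A matrix of signs supported on $\mathcal{B}$ has operator norm at most $l$. By duality, $\sum_{\mathcal{B}}|W_{rs}|\leq l\|\bW\|_*$ for every matrix $\bW$. Therefore
\[
\Gamma:=\sum_{i\in S}\sum_{(r,s)\in\mathcal{B}}|O_{i,rs}-K_{i,rs}|\leq l\sum_{i\in S}\big(R\|\bO_i-\bar\bO_i\|_{\max}+\|\bar\bO_i-\bK_i\|_*\big).
\]
The right-hand side has mean $o(R)$ by \eqref{eq_sample} and Lemma \ref{lem_desc}. Using $p\geq3$ and $\sum_{r,s}|K_{1,rs}K_{2,rs}|\leq R$, we get
\begin{align*}
\sum_{\mathcal{B}\setminus\mathcal{A}}\Big|\prod_{i\in S}O_{i,rs}\Big|&\leq\eta\sum_{\mathcal{B}}|O_{1,rs}O_{2,rs}|\leq\eta(R+\Gamma),\\
\sum_{\mathcal{B}}\Big|\prod_{i\in S}O_{i,rs}-\prod_{i\in S}K_{i,rs}\Big|&\leq\Gamma,\\
\sum_{\mathcal{B}^c}\Big|\prod_{i\in S}K_{i,rs}\Big|&\leq\eta R.
\end{align*}
Altogether $|F_S(\bO)-F_S(\bK)|\leq3\epsilon R+2\Gamma$. Since $\epsilon$ is arbitrary, \eqref{eq_goal} follows.
\end{proof}

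\begin{remark}
Suppose that the laws $P_{i,r}$ depend only on $i$. Describing two groups of components independently shows that $R\Delta_k(c)$ is subadditive in $R$. So $\Delta_k(c)$ converges as $R\to\infty$, and $D_n(c)$ has one and the same limit throughout the range $n^{k-2}\ll R\ll n^{k-1}$. By Example 2, for $\{0,1\}$ factors and small $c$ this limit drops each time $R$ passes a power of $n$. Separate schemes cannot go below $\Delta_2(c)$, so for these factors they stop being optimal once $R\gg n$.
\end{remark}

\section{Compression at and beyond the generic rank}\label{sec_6}
We first show that the condition $R=o(n^{N-1})$ in Theorem \ref{thm_main} cannot be weakened. In this section $m=n^{N-1}$, the vector $\ba_{ri}$ is column $r$ of $\bX_i$, and $\bu_r=\ba_{r2}\otimes\dots\otimes\ba_{rN}\in\mathbb{R}^m$. Thus $\bT=\sum_r\ba_{r1}\otimes\bu_r$.

\begin{theorem}\label{thm_sharp}
Let all factor entries be standard Gaussian, and let $R\geq\alpha n^{N-1}$ for some $\alpha>0$. Then $\limsup D_n(c)<\Delta^{\mathrm{G}}(c)$ for every $c>0$. Consequently, for standard Gaussian factors, separate schemes are asymptotically optimal if and only if $R=o(n^{N-1})$.
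\end{theorem}
\begin{proof}
By \eqref{eq_gauss} there are $t_0\in(0,1]$ and $q\in(0,1)$ with
\[
\Delta^{\mathrm{G}}(c)=1-t_0q^N,\qquad c=-\frac{t_0N}2\log(1-q).
\]
Fix $t\in(0,t_0)$ and put $R'=\lfloor tR\rfloor$. For $i\geq2$ and $r\leq R'$ we simulate, by Lemma \ref{lem_sim}, the Gaussian channel under which $\ba_{ri}$ is the sum of independent vectors $\hat\ba_{ri}\sim\mathcal{N}(0,q\bI)$ and $\ba_{ri}-\hat\ba_{ri}\sim\mathcal{N}(0,(1-q)\bI)$. The decoder outputs $0$ after a failure. As before this costs $o(1)$, and we may compute under the simulated law.

The decoder knows $\hat\bu_r=\hat\ba_{r2}\otimes\dots\otimes\hat\ba_{rN}$ for $r\leq R'$. It chooses a subspace of $\mathbb{R}^m$ of dimension $m'=\min\{R',m\}$ that contains these vectors. Let $\bG$ be the orthogonal projection onto it, and put $\tilde\bT=\sum_r\ba_{r1}\otimes\bG\bu_r$. Given the simulated vectors, the second moment matrix of $\bu_r$ is $\bI$ for $r>R'$. For $r\leq R'$ it is
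\[
\bigotimes_{i\geq2}\big(\hat\ba_{ri}\hat\ba_{ri}^T+(1-q)\bI\big)\succeq\hat\bu_r\hat\bu_r^T+(1-q)^{N-1}\bI.
\]
Since $\bX_1$ is independent of the other factors and of $\bG$,
\[
\E\|\tilde\bT\|^2=n\sum_r\E\|\bG\bu_r\|^2\geq n\big(R'q^{N-1}m+R(1-q)^{N-1}m'\big).
\]

The tensor $\tilde\bT$ lies in a known space of dimension $nm'\leq nR'$. The unit sphere of this space can be covered by $(1-q)^{-nm'/2}e^{o(nm')}$ balls of radius $\sqrt{1-q}$ with centers in the unit ball \cite{wyner}. The encoder sends a ball that contains $\tilde\bT/\|\tilde\bT\|$, and the integer nearest to $\|\tilde\bT\|$. If this norm exceeds $Rn^N$ it declares a failure, which again costs $o(1)$. Otherwise the decoder recovers $\tilde\bT$ within distance $\sqrt{1-q}\,\|\tilde\bT\|+1$. As $t<t_0$, the whole index fits in $cnR$ nats for large $n$. By Pythagoras' theorem,
\[
D_n(c)\leq1-\frac{q\,\E\|\tilde\bT\|^2}{Rn^N}+o(1)\leq1-tq^N-q(1-q)^{N-1}\min\{t\alpha,1\}+o(1).
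\]
Letting $t\to t_0$ proves the first claim. Separate schemes have error at least $\Delta_N(c)\geq\Delta^{\mathrm{G}}(c)$. So the second claim follows from Theorem \ref{thm_main} and the first claim, applied along a subsequence.
\end{proof}

For still larger ranks the natural budget is proportional to the number of entries, and the decomposition no longer helps. Our proof uses Stein kernels, which were applied to sums of random rank-one tensors by Mikulincer \cite{mikulincer}. See \cite{de} for bounds in total variation.

\begin{theorem}\label{thm_white}
Let the laws $P_{i,r}$ have mean zero, variance one and uniformly bounded fourth moments, and let $R/n^{N-1}\to\infty$. For every $b>0$, the infimum of $\E\|\bT-\hat\bT\|^2/(Rn^N)$ over schemes with $\log|\cM|\leq bn^N$ tends to $e^{-2b}$.
\end{theorem}
\begin{proof}
The value $e^{-2b}$ is the distortion--rate function of an iid standard Gaussian source \cite{cover}. The distance to a set of reconstructions is a $1$-Lipschitz function. So it suffices to couple $\bT/\sqrt R$ with a standard Gaussian tensor at mean squared distance $o(n^N)$.

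A Stein kernel of a centered random vector $\mathbf{Y}$ is a matrix-valued function $\boldsymbol{\tau}$ such that $\E[\mathbf{Y}f(\mathbf{Y})]=\E[\boldsymbol{\tau}(\mathbf{Y})\nabla f(\mathbf{Y})]$ for smooth test functions $f$. By \cite[Proposition 3.1]{lnp}, $\mathbf{Y}$ can then be coupled with a standard Gaussian vector at mean squared distance at most $\E\|\boldsymbol{\tau}(\mathbf{Y})-\bI\|_F^2$.

Fix a small $\epsilon>0$. By truncating, centering and rescaling, each entry of $\bX_1$ is within $O(\epsilon)$ in $L^2$ of a variable $a+\epsilon g$ of variance one. Here $g$ is standard Gaussian, and $a$ is independent of $g$, centered, and bounded by a constant $L=L(\epsilon)$. This replacement moves each entry of $\bT/\sqrt R$ by $O(\epsilon)$ in $L^2$, so we may assume that it has been made.

If $p$ is the density of $a+\epsilon g$, then a Stein kernel of this variable is
\[
\tau(x)=\frac1{p(x)}\int_x^\infty yp(y)\,dy=\epsilon^2+\frac{\E[a\,1\{a+\epsilon g>x\}]}{p(x)}.
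\]
On $[-L,\infty)$ the upper tail of $\epsilon g$ is at most a constant times its density. Hence $\tau$ is bounded for $x\geq0$ by a constant depending only on $\epsilon$ and $L$. The same holds for $x<0$, using $\E a=0$ and the lower tail. Also $\E\tau=1$.

Let $\tau_{jr}$ be this kernel evaluated at entry $(j,r)$ of $\bX_1$. The tensor $\bT$ is linear in $\bX_1$. So a Stein kernel of $\bT/\sqrt R$ is the conditional mean, given $\bT$, of the block-diagonal matrix with blocks
\[
\frac1R\sum_r\tau_{jr}\bu_r\bu_r^T,\qquad j\in[1:n].
\]
Each block is an average of $R$ independent matrices with mean $\bI$ and mean squared Frobenius norm $O(\E\|\bu_r\|^4)=O(m^2)$. By Jensen's inequality,
\[
\E\|\boldsymbol{\tau}-\bI\|_F^2=O(nm^2/R)=o(n^N),
\]
which gives the required coupling.
\end{proof}

\end{document}
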